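# Rebalancing Born-Again Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A born-again tree is a single decision tree with the same decision function as a tree ensemble. It can be optimized for depth or for number of leaves, and we ask how strongly the second optimum constrains the first. We show that every tree with $L$ leaves on $p$ numerical features can be rebuilt with depth $O(p+\log L)$, where standard balancing gives $O(p\log L)$. More precisely, the smallest number of leaves for which depth $q$ can be insufficient is the sphere-packing bound for binary codes of length $q$ with $p-1$ errors, up to a factor $2^{O(\sqrt p\log p)}$ that does not depend on $q$. For fixed $p$, the worst-case optimal depth is $\log L+(p-1)\log\log L\pm O(1)$, and a minimum-depth tree needs $\Theta(L\log^{p-1}L)$ leaves in the worst case. We also determine how this number falls as more depth is allowed.

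## 1. Introduction

Vidal, Pacheco and Schiffer (2020) replace a tree ensemble by a smallest *faithful* decision tree, one that agrees with the ensemble on all of $\mathbb R^p$. They consider three objectives: depth (D), number of leaves (L), and number of leaves among the trees of minimum depth (DL). Depth measures the work behind one prediction, while the number of leaves measures the whole model.

Their experiments suggest that these objectives are closely linked. On their Breast-Cancer data, the trees with fewest leaves have, on average, 890 leaves and depth 18. The optimal depth averages 12.5, less than three above $\log_2 890$, and it is reached with 1042 leaves. No general explanation is apparent. The rotations that balance a search tree fail for splits on different features, because moving a split towards the root cuts other leaves in two.

Formally, let $F$ be the decision function of a tree ensemble on $\mathbb R^p$, and let $D(F)$, $L(F)$ and $DL(F)$ be the optimal values of the three objectives. Logarithms are binary, and $h$ denotes the binary entropy function. Clearly $D(F)\ge\log L(F)$. We study the opposite direction.

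**Problem 1 (Rebalancing).** *Given $p$ and an integer $q$, find the smallest value $\Lambda(p,q)$ of $L(F)$ among all $F$ on $\mathbb R^p$ with $D(F)>q$.*

Thus every tree with fewer than $\Lambda(p,q)$ leaves can be rebuilt with depth at most $q$. For $q<2p$ the answer is $q+2$, attained by the indicator of a box with $q+1$ finite sides. Theorem 1 covers all larger depths.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $p\ge2$ and $q\ge2(p-1)$,*
$$0\;\le\;\log\Lambda(p,q)-q\Big(1-h\Big(\frac{p-1}{q}\Big)\Big)\;\le\;C\sqrt p\,\log p .$$

The first inequality comes from a greedy algorithm, and the second from a two-class ensemble of stumps. For example, the worst-case optimal depth for $2^p$ leaves is $(c+o(1))p$, where $c\approx4.40$ solves $c(1-h(1/c))=1$. Standard balancing gives $O(p^2)$. The proofs of all theorems are in the supplementary material.

### 1.1. State of the Art

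Problem 1 touches three lines of work: equivalent decision trees, tree balancing, and search with lies.

**Equivalent trees.** Finding a smallest equivalent tree is NP-hard (Zantema & Bodlaender, 2000). Vidal et al. (2020) give dynamic programs for ensembles and bound $D(F)$ by the sum of the depths of the trees. McTavish et al. (2026) compute sparsest equivalent trees under a depth limit. These works optimize individual instances and do not address Problem 1.

**Balancing.** Binary search on each feature gives $D(F)=O(p\log L(F))$. So does the centroid argument used for communication protocols (Kushilevitz & Nisan, 1997), since testing whether an input reaches a given node takes up to $2p$ comparisons. For $L(F)\ge p^2$, we know of no earlier general bound of smaller order. In the plane, Seidel and Adamy (2000) locate a point in a subdivision of size $n$ with $\log n+O(\sqrt{\log n})$ comparisons. Arya (2002) shows that an axis-parallel binary space partition of height $O(\log n)$ for $n$ axis-parallel segments in the plane can need size $\Omega(n\log n)$.

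**Search with lies.** More is known for one particular function, the minimum of $p$ numbers in $\{1,\dots,m\}$. Gao et al. (1993) show that it takes $\Theta(p+\log m)$ unary tests. Rivest et al. (1980) relate this problem to a game in which only one of the two answers can be a lie, and obtain $\log m+(p-1)\log\log m+O(1)$ comparisons for fixed $p$. Our lower bound on depth for fixed $p$ is in essence theirs. Dumitriu and Spencer (2004) solve the game asymptotically for a fixed number of lies. For a linear number of lies, Deppe et al. (2020) give strategies that attain the exponent in Equation (1) below, together with a non-matching converse.

**Summary.** Additive dependence on $p$ was known for the minimum function, and fine bounds were known in the plane. To our knowledge, neither was known for arbitrary trees in arbitrary dimension.

### 1.2. Contributions

We make three contributions. First, we give an algorithm that rebalances every tree with additive dependence on $p$. Its potential follows the weighting arguments of Berlekamp (1968) and Littlestone and Warmuth (1994). The new step is to show that, in any tree, some threshold reduces the potential on both sides. Second, we prove a matching lower bound whose error does not grow with the number of leaves. Together, these results show that nested boxes are essentially the hardest classifiers to balance. Third, for every fixed $p$, we determine up to a constant factor the worst-case number of leaves under each depth limit $q\ge2\log L$. This also gives the worst case of objective DL.

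## 2. Fundamentals

We fix notation and then state the depth bounds implied by Theorem 1.

**Trees and regions.** Splits have the form $x_j\le t$. An ensemble predicts by weighted majority, and a single tree counts as an ensemble. A *region* is a nonempty product $R=R_1\times\dots\times R_p$ of intervals $(a,b]\cap\mathbb R$, whose endpoints may be infinite. The regions formed by the inputs that reach the leaves of a tree are its *leaf boxes*. They partition $\mathbb R^p$.

**Sphere-packing function.** For integers $n,k\ge0$, let
$$U(n,k)=\max_{0\le\beta\le1}(2-\beta)^n\beta^k .$$
This function is at least $1$ and is nondecreasing in $n$. For $n\ge k\ge1$, the maximum is attained at $\beta=2k/(n+k)$, so
$$\log U(n,k)=(n+k)\Big(1-h\Big(\frac{k}{n+k}\Big)\Big).\tag{1}$$
Write $\binom{n}{\le a}=\sum_{i\le a}\binom ni$. Up to a factor $O(\sqrt k)$, the value $U(q-k,k)$ is the sphere-packing bound $2^q/\binom{q}{\le k}$.

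**Theorem 2.** *Let $p\ge2$ and $\ell=\log L(F)$. Then*
$$D(F)\le\ell+2\sqrt{(p-1)\ell}+2p-1,\tag{2}$$
$$D(F)\le\ell+(p-1)\log\Big(1+\frac{\ell}{p-1}\Big)+4p.\tag{3}$$
*For fixed $p$, the maximum of $D(F)$ subject to $L(F)\le L$ is $\log L+(p-1)\log\log L\pm O(1)$.*

Suppose that the trees of an ensemble have $L_1,L_2,\dots$ leaves. Stacking them, as Vidal et al. do, gives $L(F)\le\prod_iL_i$. Inequality (2) then yields
$$D(F)\le3p+2\sum_i\log L_i .$$
This bound does not depend on the shapes of the trees, and it pays for the dimension once for the whole ensemble.

## 3. Methodology

Fix a tree $T$ with $L$ leaves. We build the new tree from the root down, and each of its nodes corresponds to a region $R$. We call $R$ *terminal* if it lies in one leaf box of $T$.

A natural measure of progress is the number of leaf boxes that meet $R$. However, every split may leave almost all of them on one side. We therefore also give credit for each side of a leaf box that no longer needs to be tested.

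For a leaf box $B$ that meets $R$, let $s_j(B,R)\in\{0,1,2\}$ be the number of endpoints of $B_j$ in the interior of $R_j$. We call these endpoints, over all such $B$, the *levels* of feature $j$ in $R$. Fix $0<\beta<1$ and set
$$\omega_0=1,\qquad\omega_1=\frac1\beta,\qquad\omega_2=\frac{2-\beta}{\beta},$$
$$w(B,R)=\prod_{j=1}^p\omega_{s_j(B,R)},\qquad W(R)=\sum_Bw(B,R),$$
where $w(B,R)=0$ if $B$ misses $R$. The weights are chosen so that
$$(1-\beta)\,\omega_1+\omega_{s-1}=\omega_s\qquad(s=1,2).\tag{4}$$

**General algorithm structure.** Algorithm 1 has a second parameter $0<\delta<1$ and is first called on $\mathbb R^p$. Once the feature $j$ is chosen, we write $R^-(c)=R\cap\{x_j\le c\}$ and $R^+(c)=R\cap\{x_j>c\}$.

> **Algorithm 1** Rebalance$(R)$
> 1. **if** $R$ is terminal, **return** a leaf with the class of $T$ on $R$
> 2. descend $T$ from its root to the first split $x_j\le t$ that has points of $R$ on both sides
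> 3. **if** $W(R^-(t))\le\delta W(R)$, let $c$ be the largest level of $j$ with $W(R^-(c))\le\delta W(R)$
> 4. **else if** $W(R^+(t))\le\delta W(R)$, let $c$ be the smallest level of $j$ with $W(R^+(c))\le\delta W(R)$
> 5. **else** let $c=t$
> 6. **return** the split $x_j\le c$ with subtrees Rebalance$(R^-(c))$ and Rebalance$(R^+(c))$

The original tree selects the feature (Line 2). If one side of its split is light, the threshold slides into the other side (Lines 3 and 4). Only thresholds of $T$ are used, and each split takes time polynomial in $p$ and $L$. The output refines the partition of $T$, so it is faithful for any leaf labels, including real-valued ones.

**Theorem 3.** *Every non-terminal region $R$ has $W(R)\ge2/\beta$. Algorithm 1 splits it into two regions $R'$ and $R''$ such that, in a suitable order, one of the following holds:*

*(i) $W(R')+W(R'')\le W(R)$, and both terms are at most $(1-\delta)W(R)$;*

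*(ii) $W(R')\le\delta W(R)$ and $W(R'')\le(1-(1-\beta)\delta)\,W(R)$.*

The reason is that every box cut by the moved threshold has an untested side between $t$ and $c$, and this side is settled in one of the two children. For $\delta=1/(2-\beta)$, each child has weight at most $W(R)/(2-\beta)$, which gives the first inequality of Theorem 1. We use smaller values of $\delta$ to save leaves.

## 4. Worst-Case Analysis

We now show that these depth bounds are essentially tight, and then determine what low depth costs in leaves.

### 4.1. Nested Boxes

Let $m\ge2$. For $z\in\mathbb R$, let $y(z)$ be the smallest $v\in\{1,\dots,m-1\}$ with $z\le v$ or $z>2m-v$. If there is none, let $y(z)=m$. Define
$$F_{p,m}(\mathbf x)=\Big(\min_j y(x_j)\Big)\bmod2 .$$
Testing these conditions in order of increasing $v$ gives a decision list, so
$$L(F_{p,m})\le2p(m-1)+1.\tag{5}$$

Like any two-class decision list, $F_{p,m}$ is also a weighted vote of trees of depth at most one. The $i$-th test contributes a stump and a constant tree, each of weight $2^{-i}$. They both vote for its class if the test succeeds, and they cancel otherwise. One more constant tree, with the weight of the last stump, supplies the default class.

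### 4.2. The Half-Lie Game

A responder holds a secret $v$ from a set $V$, and a questioner adaptively asks yes/no questions about it. Up to $k$ times, the responder may answer "no" when the truth is "yes". All other answers are true. A strategy is *winning* if its answers always determine $v$. Its *outcomes* are the complete answer strings that can occur. Let $M(n,k)$ be the largest $|V|$ that admits a winning strategy with at most $n$ questions.

**Theorem 4.** *A faithful tree for $F_{p,m}$ with depth at most $q$ and $S$ leaves yields a winning strategy for $m-1$ candidates and $p-1$ lies, with at most $q-p$ questions and at most $S$ outcomes.*

This is a two-sided form of the reduction of Rivest et al. (1980). The saving of $p$ questions is needed for Theorem 1 to be tight.

**Theorem 5.** *(a) A winning strategy against $k$ lies, with at most $n$ questions and $S$ outcomes, satisfies*
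$$S\ge\Big(|V|-\binom{n}{\le a}\Big)\binom{a+k}{k}\qquad\text{for every integer }a\ge0 .$$
*(b) For all $n\ge0$ and $k\ge1$, we have $M(n,k)\le(4k)^{72\sqrt k}\,U(n,k)$.*

Part (a) is the packing argument used by Dumitriu and Spencer (2004) and Deppe et al. (2020). It is sufficient when $n$ is much larger than $k$. For part (b), the responder spends the lies in groups of about $\sqrt k$ and adjusts the rate of lying after each group.

### 4.3. Number of Leaves of Shallow Trees

**Theorem 6.** *Fix $p\ge2$ and let $L$ be sufficiently large. For an integer $q$ with $2\log L\le q\le L$, set*
$$r=\frac{\log L}{\log(q/\log L)} .$$
*Every $F$ with $L(F)\le L$ has a faithful tree of depth at most $q$ with $O(Lr^{p-1})$ leaves. For $m=\lfloor L/(2p)\rfloor$, every such tree for $F_{p,m}$ has $\Omega(Lr^{p-1})$ leaves. Moreover,*
$$\max\{DL(F):L(F)\le L\}=\Theta(L\log^{p-1}L).$$
*The implied constants depend only on $p$.*

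In fixed dimension, objective DL is therefore always within a polylogarithmic factor of objective L. Allowing depth $O(\log L)$ does not reduce the order of this factor in the worst case, while depth $L^{\Omega(1)}$ makes it constant. For $p=2$, the lower bound is the analogue for classifiers of the trade-off of Arya (2002).

## 5. Conclusions

The optimal depth of a born-again tree exceeds the logarithm of its optimal number of leaves by no more than the cost of correcting $p-1$ errors, and nested boxes essentially attain this bound. Given any faithful tree, a greedy algorithm achieves the bound for that tree's number of leaves. These are worst-case guarantees, and the algorithm need not be optimal on a given instance.

Two questions remain. We do not know whether the error term of Theorem 1 can be reduced to $O(\log p)$. Our algorithm also relies on the order of the feature values, so it does not cover arbitrary subset splits on categorical features.

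## Supplementary Material – Proofs

Theorems 3, 4 and 5 are proved from the definitions, and the other theorems are derived from them. Besides Hoeffding's inequality, we use the following standard estimates:

- $h(\tau)\le2\sqrt{\tau(1-\tau)}$, and $k\log(q/k)\le q\,h(k/q)\le k\log(eq/k)$;
- $\binom{n}{\le a}\le2^{nh(\tau)}$ for $a\le\tau n$ and $\tau\le\frac12$, and $\binom{n}{\le a}\le(en/a)^a$ for $1\le a\le n$;
- $2^{nh(a/n)}\le(n+1)\binom na$, and $k!\le e\sqrt k\,(k/e)^k$;
- $1-x\ge4^{-x}$ for $0\le x\le\frac12$.

**Proof of Theorem 1.** Let $k=p-1$ and $n=q-k\ge k$. By (1), $\log U(n,k)=q(1-h(k/q))$.

Suppose that $D(F)>q$. Take any $\beta\in(0,1)$, let $\delta=1/(2-\beta)$, and run Algorithm 1 on a faithful tree with $L(F)$ leaves. We have $1-\delta\le\delta$ and $1-(1-\beta)\delta=\delta$. By Theorem 3, each child therefore has at most $\delta$ times the weight of its parent, and the algorithm terminates.

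The output is faithful, so it contains a non-terminal region at depth $q$. Since $W(\mathbb R^p)\le L(F)\,\omega_2^p$, we get
$$\frac2\beta\le L(F)\Big(\frac{2-\beta}{\beta}\Big)^p(2-\beta)^{-q}.$$
Hence $L(F)\ge2(2-\beta)^{n-1}\beta^k\ge(2-\beta)^n\beta^k$. Taking the supremum over $\beta$ gives $\Lambda(p,q)\ge U(n,k)$.

Conversely, let $m=M(n,k)+2$. Since $q-p\le n$, Theorem 4 implies $D(F_{p,m})>q$. By (5) and Theorem 5(b),
$$\Lambda(p,q)\le5p\,M(n,k)\le5p\,(4k)^{72\sqrt k}\,U(n,k).\qquad\square$$

**Proof of Theorem 2.** Let $k=p-1$ and $q=D(F)-1$. If $q<2k$, both inequalities are immediate. Otherwise Theorem 1 gives
$$\ell\ge q\big(1-h(k/q)\big)\ge q-2\sqrt{k(q-k)}=\big(\sqrt{q-k}-\sqrt k\big)^2 .$$
Thus $q\le\ell+2\sqrt{k\ell}+2k$, which is (2). In particular, $q\le3(k+\ell)$. It follows that
$$q\le\ell+k\log(eq/k)\le\ell+k\log(1+\ell/k)+k\log(3e),$$
which implies (3).

For the last claim, the upper bound is (3). For the lower bound, let $\lambda=\log L$ and $q=\lfloor\lambda+k\log(\lambda/k)-C\sqrt p\log p\rfloor$. For large $L$ we have $q\ge\max(\lambda,2k)$, and Theorem 1 gives
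$$\log\Lambda(p,q)\le q-k\log(q/k)+C\sqrt p\log p\le\lambda .$$
So some $F$ with $L(F)\le L$ has $D(F)>q$. $\square$

**Proof of Theorem 3.** Since $\omega_0\le\omega_1\le\omega_2$, the weight $w(B,R)$ cannot increase when $R$ shrinks.

The descent in Line 2 finds a split because $R$ is not terminal. All of $R$ reaches that node, so every leaf box that meets $R$ lies on one side of $x_j=t$. As $t$ is interior to $R_j$, each such box has $s_j(B,R)\ge1$. There are at least two of them, so $W(R)\ge2/\beta$. Also, $t$ is a level: it is the upper endpoint of any leaf box containing a point of $R$ with $x_j=t$.

No leaf box meets both $R^-(t)$ and $R^+(t)$, so $W(R^-(t))+W(R^+(t))\le W(R)$. In Line 5, both terms exceed $\delta W(R)$, and (i) follows.

Lines 3 and 4 are symmetric, so consider Line 3. Here $c\ge t$ and $W(R^-(c))\le\delta W(R)$. Let $c'$ be the next level above $c$. If there is none, let $c'$ be the upper endpoint of $R_j$, so that $R^-(c')=R$. In both cases $W(R^-(c'))>\delta W(R)$. We claim that every leaf box $B$ satisfies
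$$(1-\beta)\,w(B,R^-(c'))+w(B,R^+(c))\le w(B,R).\tag{6}$$

If $B$ misses one of the two regions, this follows from monotonicity. Otherwise, let $a<b$ be the endpoints of $B_j$. The box has points with $x_j>t$, so $a\ge t$. It also has $a<c'$ and $b>c$, and no level lies strictly between $c$ and $c'$. Therefore
$$t\le a\le c<c'\le b .$$
Writing $s=s_j(B,R)$, we obtain $s_j(B,R^-(c'))=1$ and $s_j(B,R^+(c))=s-1$. The factors of the other features are unchanged. By (4), inequality (6) then holds with equality.

Summing (6) over all leaf boxes gives
$$W(R^+(c))\le W(R)-(1-\beta)W(R^-(c'))\le(1-(1-\beta)\delta)\,W(R),$$
which proves (ii). $\square$

**Proof of Theorem 4.** Let $V=\{2,\dots,m\}$. On integers, $y(z)=z$ for $1\le z\le m$ and $y(z)=2m+1-z$ for $m<z\le2m$.

The questioner walks down the tree and maintains sets $X_j\subseteq\{1,\dots,2m\}$ such that all of $X_1\times\dots\times X_p$ reaches the current node. Each image $y(X_j)$ is an integer interval $[l_j,u_j]$. Initially $X_j=\{1,\dots,2m\}$. A split $x_j\le t$ is handled as follows.

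- If it is the first split on feature $j$ along the walk, no question is asked. If $t\ge m$, the questioner sets $X_j=\{1,\dots,m\}$ and takes the branch $x_j\le t$. Otherwise the questioner sets $X_j=\{m+1,\dots,2m\}$ and takes the other branch. From now on, $y$ is strictly monotone on $X_j$.
- If it is a later split and $X_j$ lies on one side, the questioner follows that side without asking.
- Otherwise, the split divides $X_j$ into $\{y\le c\}$ and $\{y>c\}$ for an integer $c$ with $l_j\le c<u_j$. The questioner asks whether $v\le c$, keeps the part indicated by the answer, and follows its branch.

Consider the leaf reached in a play with secret $v$. Every "yes" is true, so $v\le u_j$ for all $j$. The inequality $l_j>v$ requires a lie in a question on feature $j$, so it holds for at most $p-1$ features. Hence $\min_jl_j\le v\le\min_ju_j$.

On $X_1\times\dots\times X_p$, the function $\min_jy(x_j)$ takes every integer value $v'$ in this range, as we see by choosing $y(x_j)=\max(l_j,v')$. Its parity is constant at a leaf, so $\min_jl_j=v=\min_ju_j$. The strategy is therefore winning.

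Since $v\ge2$, every $l_j$ is at least $2$, so every feature occurs on the walk. Thus at least $p$ splits were passed without a question. Finally, different outcomes end at different leaves. $\square$

**Proof of Theorem 5.** An *$(a,g)$-pattern* is a word with $g$ letters "lie" and $a+1$ letters "truth" that ends in "truth". There are $\binom{a+g}{g}$ such patterns. The responder follows a pattern by using one letter for each question whose true answer is "yes". The pattern is completed exactly at the $(a+1)$-th answer "yes". For a fixed secret, the answers reveal the letters used, so different completed patterns give different answer strings.

*Part (a).* No outcome is a prefix of another. Padding them with "no" to length $n$ shows that at most $\binom{n}{\le a}$ outcomes contain at most $a$ answers "yes". Each outcome belongs to a single secret. So all but at most $\binom{n}{\le a}$ secrets complete every $(a,k)$-pattern, and each of these has at least $\binom{a+k}{k}$ outcomes of its own.

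*Part (b) for large $n$.* Let $N=(4k)^6$, suppose that $n\ge N$, and put $X=2^n(2k/(en))^k$. Take $a=\lfloor n/2-n/(4k)\rfloor$. Since $n\ge64k^3\sqrt n\ge8k^3\ln(2n)$, Hoeffding's inequality gives
$$\binom{n}{\le a}\le2^ne^{-n/(8k^2)}\le2^n(2n)^{-k}\le X .$$
Moreover,
$$\binom{a+k}{k}\ge\frac{(a+1)^k}{k!}\ge\frac{(n/2)^k}{2\,k!}.$$
Part (a) with $S\le2^n$ now gives $M(n,k)\le(1+2e\sqrt k)X$. On the other hand,
$$U(n,k)=2^n(2k/n)^k(1+k/n)^{-(n+k)}\ge Xe^{-k^2/n}\ge X/e .$$
Hence $M(n,k)\le18\sqrt k\,U(n,k)$, which suffices.

*Part (b) for $n\le N$.* Let $g=\lceil\sqrt k\rceil$. For $0\le\kappa\le k$, define
$$\rho(\kappa)=\max_{0\le n\le N}\frac{M(n,\kappa)}{U(n,\kappa)} .$$
The choice $\beta=1/N$ gives $U(n,\kappa)\ge2^{n-1}N^{-\kappa}$. Since $M(n,\kappa)\le2^n$, we have $\rho(\kappa)\le N^{4g}$ for $\kappa<4g$. We will prove that
$$\rho(\kappa)\le2^{5g}+N^3\rho(\kappa-g)\qquad\text{for }\kappa\ge4g.\tag{7}$$
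Induction then gives $\rho(\kappa)\le N^{4g+4\kappa/g}$. In particular $\rho(k)\le N^{12\sqrt k}$, as required.

The responder may answer "no" to the first $\kappa$ questions, so
$$M(n,\kappa)\le2^{\max(n-\kappa,\,0)}.\tag{8}$$
As $U\ge1$, this covers all $n<\kappa+2g$ in (7). Assume now that $\kappa+2g\le n\le N$, and set
$$\gamma=g/\kappa\le\tfrac14,\qquad\alpha=\gamma(n-\kappa)/2,\qquad a=\lfloor\alpha\rfloor .$$

*Step 1: a recursion.* Take a winning strategy for $M(n,\kappa)$ candidates, padded so that it always asks $n$ questions. Fix a string of $i$ initial answers. The secrets that can produce it with at most $g$ lies are identified by the remaining questions against $\kappa-g$ further lies. There are thus at most $M(n-i,\kappa-g)$ of them.

Call a secret *slow* if some $(a,g)$-pattern is not completed within the first $n-\kappa$ questions. The corresponding $n-\kappa$ answers contain at most $a$ answers "yes". By (8), each such string accounts for at most $M(\kappa,\kappa-g)\le2^g$ slow secrets.

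Every other secret completes each pattern at some question $b+1\le n-\kappa$. For given $b$, there are at most $\binom ba$ possible answer strings up to that point. Counting pairs of a secret and a pattern gives
$$M(n,\kappa)\le2^g\binom{n-\kappa}{\le a}+\binom{a+g}{g}^{-1}\sum_{b=a}^{n-\kappa-1}\binom ba M(n-b-1,\kappa-g).\tag{9}$$

*Step 2: the first term.* Let $\eta=h(\gamma/2)$, so that $\eta^2\le2\gamma\le\frac12$. For $\beta=2-2^\eta$, we have
$$\beta(2-\beta)=1-(2^\eta-1)^2\ge1-\eta^2\ge4^{-2\gamma}.$$
Therefore
$$U(n,\kappa)\ge(2-\beta)^{n-\kappa}\big(\beta(2-\beta)\big)^\kappa\ge2^{(n-\kappa)\eta-4g}\ge2^{-4g}\binom{n-\kappa}{\le a}.$$
The first term of (9) is thus at most $2^{5g}U(n,\kappa)$.

*Step 3: the sum.* Define
$$\varphi(\beta)=\frac{(2-\beta)^n\beta^{\kappa-g}}{(1-\beta)^{\alpha}},\qquad\beta_0=\frac{2\kappa}{n+\kappa},\qquad\beta_1=\frac{2(\kappa-g)}{2\kappa-g}<1 .$$
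Fix $b$ in the range of the sum, and let $\beta$ attain the maximum in $U(n-b,\kappa-g)$. Since $n-b\ge\kappa$, we have $0<\beta\le\beta_1$. The binomial theorem gives $\binom ba(1-\beta)^a\le(2-\beta)^b$, and $a\le\alpha$. Hence
$$\binom baU(n-b-1,\kappa-g)\le\binom ba(2-\beta)^{n-b}\beta^{\kappa-g}\le\varphi(\beta).$$

Differentiating, and using $g+\alpha=\gamma(n+\kappa)/2$, we find
$$\begin{aligned}\beta(1-\beta)(2-\beta)\frac{\varphi'(\beta)}{\varphi(\beta)}&=-n\beta(1-\beta)+(\kappa-g)(1-\beta)(2-\beta)+\alpha\beta(2-\beta)\\&=(n+\kappa)(1-\gamma/2)(\beta-\beta_0)(\beta-\beta_1).\end{aligned}$$
The inequality $\beta_0\le\beta_1$ is equivalent to $n\ge\kappa/(1-\gamma)$, which follows from $n\ge\kappa+2g$. So the maximum of $\varphi$ on $(0,\beta_1]$ is $\varphi(\beta_0)$.

Let $G(x)=(x+g)^{x+g}/(x^xg^g)$, which increases with $x$. Since $\beta_0=g/(g+\alpha)$, we have $\varphi(\beta_0)=U(n,\kappa)\,G(\alpha)$. Using $a+g\le N/4$, we get
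$$G(\alpha)\le G(a+1)\le(a+g+2)\binom{a+g+1}{g}\le N^2\binom{a+g}{g}.$$
The sum in (9) has at most $N$ terms. The second term of (9) is therefore at most $N^3\rho(\kappa-g)\,U(n,\kappa)$. Together with Step 2, this proves (7). $\square$

**Proof of Theorem 6.** Note that $1\le r\le\log L$.

*Upper bound for $q<16\log L$.* By (3), a minimum-depth tree has depth at most $\log L+(p-1)\log\log L+O(1)$, which is at most $2\log L$ for large $L$. It therefore has $O(L\log^{p-1}L)$ leaves. This suffices because $r\ge\frac14\log L$. It also proves the upper bound on $DL(F)$.

*Upper bound for $q\ge16\log L$.* Run Algorithm 1 on a faithful tree with at most $L$ leaves, with $\beta=1/(2r)$ and $\delta=8\log L/q$. Both parameters are at most $\frac12$. For large $L$, the initial weight satisfies $W_0\le L(4r)^p\le L^2$.

By Theorem 3, each child has at most $1-\delta/2$ times the weight of its parent. A region at depth $q$ would have weight at most $L^2e^{-4\log L}<1$, which is impossible. So the depth is at most $q$.

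Define $\varepsilon>0$ by $\delta^\varepsilon=1-\beta$. Since $\log(1/\delta)\ge\frac14\log(q/\log L)$, we have
$$\varepsilon\le\frac{2\beta}{\log(1/\delta)}\le\frac4{\log L},\qquad\text{and so}\qquad W_0^\varepsilon\le2^8 .$$
In both cases of Theorem 3,
$$W(R')^{1+\varepsilon}+W(R'')^{1+\varepsilon}\le W(R)^{1+\varepsilon}.\tag{10}$$
In case (i) this is immediate. In case (ii) it follows from $\delta^{1+\varepsilon}+1-(1-\beta)\delta=1$.

We show by induction that the subtree built on a non-terminal region $R$ has at most $\beta W(R)^{1+\varepsilon}$ leaves. If both children are terminal, this follows from $W(R)\ge2/\beta$. If neither is terminal, it follows from (10).

Suppose that exactly one child is terminal. By symmetry, let it be $R^-(c)$, contained in the leaf box $B$. Then $B\cap R=R^-(b)$, where $b\ge c$ is the upper endpoint of $B_j$. Every other leaf box that meets $R$ is disjoint from $R^-(b)$, so its lower endpoint on feature $j$ is at least $b$. Thus $b$ is the smallest level, and $c=b$.

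It follows that $B$ misses $R^+(c)$. As $w(B,R)\ge1/\beta$, we get $W(R^+(c))\le W(R)-1/\beta$. The number of leaves is then at most
$$1+\beta\big(W(R)-1/\beta\big)W(R)^\varepsilon\le\beta W(R)^{1+\varepsilon}.$$
This completes the induction. Unless it is a single leaf, the output has at most $\beta W_0^{1+\varepsilon}=O(Lr^{p-1})$ leaves.

*Lower bound.* For $m=\lfloor L/(2p)\rfloor$, inequality (5) gives $L(F_{p,m})\le L$. Let $a=\lfloor r/20\rfloor$ and $z=q/\log L\ge2$. Then $z^r=L$, $q/r=z\log z\le z^2$, and $20e\le z^6$. The function $(eq/x)^x$ increases on $(0,q]$ and tends to $1$ as $x\to0$, so
$$\binom{q}{\le a}\le(20eq/r)^{r/20}\le z^{8r/20}=L^{2/5}.$$
By Theorems 4 and 5(a), a faithful tree of depth at most $q$ has at least
$$\big(m-1-L^{2/5}\big)\binom{a+p-1}{p-1}\ge\big(m-1-L^{2/5}\big)\frac{(r/20)^{p-1}}{(p-1)!}=\Omega(Lr^{p-1})$$
leaves.

Finally, $D(F_{p,m})\le2\log L$ for large $L$. Taking $q=\lceil2\log L\rceil$ gives $DL(F_{p,m})=\Omega(L\log^{p-1}L)$. $\square$
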